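# A Sharp Sampling Theorem for Gaussian Prefilters and Arbitrary Sampling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-energy signal on the real line is passed through a Gaussian prefilter and sampled, without noise, on an arbitrary set. We determine the least worst-case reconstruction error at every point of time, up to an absolute constant factor. No separation, density or regularity of the set is assumed. The answer is an elementary variational formula. For finite sets it has a geometric form in the time-frequency plane, and an explicit sampling series attains it up to a constant. Two consequences are derived. At high rates, Poisson sampling needs $\pi/\sqrt{\pi^2-8}\approx2.30$ times the rate of regular sampling to reach the same mean square error. For unit soft bandwidth, the points $\sqrt{2\pi k}\,(1-c/\log^2k)$ permit perfect reconstruction if $c>\pi^2/16$ and do not if $c<\pi^2/16$.

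## 1 Introduction

Hammerich [6] replaced the ideal low-pass filter of the classical sampling theorem by prefilters that limit the band only softly, with the Gaussian as a principal example. He bounded the error of regular sampling from above and related a critical sampling interval to the soft bandwidth of the prefilter. Behind this lies a general question: how accurately does a given set of samples determine a softly bandlimited signal at a given time? We answer it for Gaussian prefilters, in one dimension and for exact samples.

Let the soft bandwidth be $1$, and let $\epsilon_X(x)$ be the least worst-case relative error at time $x$ for samples on $X$. We prove that, for every $X\subseteq\mathbb R$ and $x\in\mathbb R$,

$$
\epsilon_X^2(x)\asymp J_X(x):=\inf_\psi J(\psi),\qquad
J(\psi)=\frac{\exp\big(\sum_{k\ge1}a_k^2\big)}{a_1}\prod_{\substack{-1<w<1\\ \psi(w)\in X}}w^2, \tag{1}
$$

with absolute constants. The infimum runs over the *time warps at $x$*, by which we mean real polynomials $\psi(w)=x+a_1w+a_2w^2+\cdots$ with $\psi'>0$ on $[-1,1]$. An infinite product is the infimum of its finite subproducts.

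The quantity $\epsilon_X$ is also the power function of Gaussian kernel interpolation and the conditional standard deviation of the Gaussian process with covariance $e^{-x^2/2}$. Upper bounds through the fill distance go back to Madych and Nelson [11]. Platte and Driscoll [13] treated equidistant nodes by potential theory. Yarotsky [18] gave error formulas for arbitrary nodes as integrals over the unitary group. For optimally placed nodes in a fixed interval, Karvonen [8] obtained bounds that match up to a subexponential factor. We know of no earlier two-sided estimate with constants independent of the nodes.

The condition $\epsilon_X\equiv0$ means that the translates of the Gaussian by $X$ are complete in $L^2(\mathbb R)$. This problem was studied by Zalik [20], and the critical density of regularly distributed sequences is known, see [1]. Qualitative criteria that test zero sets by Jensen's formula are due to Khabibullin [9]; see [7] for recent work on Fock space zero sets. Formula (1) is modelled on Poletsky's disc formulas [14], and obstacle problems are known to govern Bergman kernels in asymptotic regimes [2], [15]. The contribution here is the exact order, including the factor $1/a_1$, uniformly over all real sets.

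Section 2 fixes the model. Section 3 attaches a region of the time-frequency plane to a finite sampling set. Section 4 gives the sampling series, and Section 5 shows that no method improves on it by more than a constant factor. The sampling theorem and its instances follow in Section 6.

We write $z=x+iy$, $\mathbb H=\{y>0\}$, $B(z,r)$ for an open disc and $\mathbb D=B(0,1)$. Area divided by $\pi$ is denoted by $m$. With $\mathcal L=\Delta/(4\pi)$ we have $\mathcal L\log|z|^2=\delta_0$ and $\mathcal L|z|^2=m$. The Fourier transform is unitary. For a real power series $\psi$ we put $I(\psi)=\sum_{k\ge1}a_k^2$. Before Section 6.1, the positive constants $c,C$ and those implied by $\asymp$ are absolute.

## 2 Gaussian Prefilter and Localization Space

Let $\varphi(x)=(2/\pi)^{1/4}e^{-x^2}$. Then $\|\varphi\|=1$, and the soft bandwidth $\sigma=(\int\xi^2|\hat\varphi|^2d\xi)^{1/2}$ equals $1$. For a normalized Gaussian of soft bandwidth $\sigma$, replace $X$ and $x$ by $\sigma X$ and $\sigma x$ throughout.

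The localization space $\mathcal P_\varphi$ consists of the signals $g(x)=\langle f,\varphi(\cdot-x)\rangle$, $f\in L^2(\mathbb R)$, with norm $\|g\|_\varphi=\|f\|$. Its reproducing kernel is $e^{-(x-t)^2/2}$ [6, Proposition 1]. The Fock space $\mathcal F$ of entire functions with $\|F\|^2=\int|F|^2e^{-|z|^2}dm<\infty$ has kernel $e^{z\bar\zeta}$ [21]. Hence $g(x)=F(x)e^{-x^2/2}$ identifies $\mathcal P_\varphi$ isometrically with $\mathcal F$. We have $|F(z)|^2\le e^{|z|^2}\|F\|^2$. The mean value inequality for $F(\zeta)e^{-\bar z\zeta}$ gives

$$
|F(z)|^2e^{-|z|^2}\le e\int_{B(z,1)}|F(\zeta)|^2e^{-|\zeta|^2}dm(\zeta). \tag{2}
$$

**Definition 1.** The *optimal error* of $X\subseteq\mathbb R$ at time $x$ is

$$
\epsilon_X(x)=\sup\{|g(x)|:\ \|g\|_\varphi\le1,\ g=0\text{ on }X\}.
$$

If $g$ vanishes on $X$, then $g$ and $-g$ have the same samples. So no method has a smaller worst-case error on the unit ball, and orthogonal projection onto the span of the kernels at $X$ attains this error.

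By duality, $\epsilon_X(x)$ is the distance in $L^2(\mathbb R)$ from $\varphi(\cdot-x)$ to the span of $\{\varphi(\cdot-t):t\in X\}$. It is therefore unchanged when $X$ and $x$ are translated together, and it is the infimum of $\epsilon_Y(x)$ over finite $Y\subseteq X$.

## 3 Resolved Region

In Sections 3–5 the set $X$ is finite and $\mu=\sum_{t\in X}\delta_t$. We use the following standard result on partial balayage [16], [4]. There is a unique compactly supported $u=u_X:\mathbb C\to[0,\infty]$ such that $u+\sum_{t\in X}\log|z-t|^2$ extends to a $C^1$ function on $\mathbb C$ and

$$
\mathcal Lu=m|_\Omega-\mu,\qquad \Omega=\{u>0\}. \tag{3}
$$

By uniqueness, $u(\bar z)=u(z)$. Put $\nu=m|_{\mathbb C\setminus\Omega}$, so that $\mathcal L(|z|^2-u)=\mu+\nu$.

**Definition 2.** The set $\Omega$ is the *resolved region* of $X$. The *depth* $\rho_X(x)$ of $x\in\mathbb R$ is the least $r$ with $\nu(B(x,r))=1$.

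Clearly $\rho_X\ge1$. If $\xi=2y$ is read as frequency, then $\Omega$ has area $2\pi$ per sample in the $(x,\xi)$-plane. It takes the place of the Nyquist band.

**Proposition 1.** *In $\mathbb H$ write $u(z)=U(x,s)$ with $s=|z|^2$. Then $U$ is convex on $\{s>x^2\}$ and nonincreasing in $s$.*

This is a form of the inner ball theorem of Gustafsson and Sakai [5], to whom the underlying ideas are due. We include a proof because all level sets of $u$ will be needed.

*Proof.* The function $u_y$ is harmonic in $\Omega\cap\mathbb H$ and vanishes on $\partial\Omega$ and on $\mathbb R\setminus X$. Near $t\in X$ it equals $-2y/|z-t|^2+o(1)$. By the maximum principle, $u_y\le0$ in $\mathbb H$. Thus each component $\Omega_0$ of $\Omega$ is symmetric and simply connected.

Let $S=\bar z-\partial u$. By (3), $S$ is meromorphic in $\Omega$, with simple poles of residue $1$ on $X$. Moreover $S=\bar z$ on $\partial\Omega$, and $\operatorname{Im}S\le-y$ in $\Omega\cap\mathbb H$.

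Let $\psi:\mathbb D\to\Omega_0$ be conformal, real and increasing on $(-1,1)$. Both $\operatorname{Im}(S\circ\psi+\psi)$ and $\operatorname{Re}(S\circ\psi-\psi)$ tend to $0$ at the unit circle. By reflection, $\psi$ is rational and $\psi(1/w)=S(\psi(w))$. Comparing poles gives

$$
\psi(w)=c_0+\sum_j\frac{c_jw}{1-b_jw},\qquad c_j>0,\quad -1<b_j<1, \tag{4}
$$

where the $\psi(b_j)$ are the points of $X\cap\Omega_0$ and $c_j=1/\psi'(b_j)$. For $|w|=1$, $w\ne\pm1$, the real part of $(1-bw)^2/(1-w^2)$ is $(1-b^2)/2$. Therefore

$$
\operatorname{Re}\big[(1-w^2)\psi'(w)\big]>0\qquad(|w|=1,\ w\neq\pm1). \tag{5}
$$

Since also $\psi'(\pm1)>0$, the derivative has no zero in the closed disc.

Consider $Q=y|S'|/|\operatorname{Im}S|$ in $\Omega_0\cap\mathbb H$. At $z=\psi(w)$,

$$
Q=\frac{\big|\sum c_j(w-b_j)^{-2}\big|}{\sum c_j|w-b_j|^{-2}}\cdot
\frac{\sum c_j|1-b_jw|^{-2}}{\big|\sum c_j(1-b_jw)^{-2}\big|}.
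$$

This extends continuously to the closed upper half disc, with boundary value $1$. Where $Q>0$ we have $\Delta_z\log Q=(Q^2-1)/y^2$, which excludes a maximum greater than $1$. Hence $Q\le1$.

Let $H$ be the Hessian of $U$, extended as a complex bilinear form, and let $\tau=(\frac12,\bar z)$. Differentiating $\partial u=U_x/2+\bar zU_s$ gives

$$
H(\tau,\bar\tau)=1-U_s=|\operatorname{Im}S|/y,\qquad H(\tau,\tau)=-S'.
$$

Thus $|H(\tau,\tau)|\le H(\tau,\bar\tau)$. Every real vector has the form $\alpha\tau+\bar\alpha\bar\tau$, so $H\ge0$ wherever $U>0$. Finally, a continuous nonnegative function on a segment is convex if it is convex on every interval where it is positive. ∎

Call $h:\mathbb R\to[0,\infty)$ a *profile* if it has compact support and $h(x)^2+x^2$ is convex. Translates of profiles are profiles. By Proposition 1, for each $t\ge0$ there is a profile $h_t$ with

$$
\{u\le t\}\cap\mathbb H=\{y\ge h_t(x)\}\cap\mathbb H.
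$$

In particular $\Omega=\{|y|<h_0(x)\}$. Convexity also makes $U$ strictly decreasing in $s$ where it is positive. So for $t>0$ the set $\{u=t\}\cap\mathbb H$ lies on the graph of $h_t$.

**Lemma 1.** *Let $h$ be a profile, $\Gamma$ its graph and $K=\{y\ge h(x)\}$.*

*(a) The length of $\Gamma$ in any disc of radius $R$ is at most $CR$.*

*(b) For $z\in K$ we have $m(K\cap B(z,2R))\le C\,m(K\cap B(z,R))$.*

*(c) For $z\in\mathbb C$ and $r\le R$ we have $m(K\cap B(z,r))\le3(r/R)\,m(K\cap B(z,R))$.*

*Proof.* We may take the centre to be $iy_0$.

(a) If $h$ is smooth and positive with $(h^2)''\ge-2$, then $\theta=\arctan h'$ satisfies $h\theta'\ge-1$. Hence

$$
(h\sin\theta)'\ge\sec\theta-2\cos\theta\ge\sqrt{1+h'^2}-2 .
$$

The length of the graph over $[a,b]$ is thus at most $2(b-a)+h(a)+h(b)$. This extends to profiles: mollify $h^2$, add a small constant, and use lower semicontinuity of length. Taking for $a,b$ the extreme abscissae of $\Gamma$ in the closed disc settles the case $y_0\le2R$.

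Let $y_0>2R$, and let $T$ be the set of abscissae of $\Gamma\cap B(iy_0,R)$. On $T$ the convex function $k=h^2+x^2$ takes values in an interval of length $4y_0R$. So $\int_T|k'|\le8y_0R$. The claim follows because $|h'|\le(|k'|+2R)/y_0$ almost everywhere on $T$.

(b) In the coordinates $(x,s)$ the set $K$ is convex. The homothety of ratio $\theta=1/100$ about $(0,y_0^2)$ therefore maps $K$ into itself. It is given by

$$
x'=\theta x,\qquad y'^2=(1-\theta)y_0^2+\theta y^2+\theta(1-\theta)x^2,
$$

and its Jacobian in the $z$-plane is $\theta^2y/y'$. With $d=|z-iy_0|$ we have $|y'^2-y_0^2|\le2\theta d(y_0+d)$. Treating $y_0\ge d$ and $y_0<d$ separately gives $|z'-iy_0|\le d/4$.

Shift $K\cap B(iy_0,2R)$ upwards by $R$ and apply the homothety. The image lies in $K\cap B(iy_0,R)$. On the shifted set $y\ge R$, so $y'\le y_0+R\le5y$ and the Jacobian is at least $\theta^2/5$.

(c) Translate $K\cap B(z,r)$ by $2ikr$ for the integers $k\ge0$ with $(2k+1)r\le R$. This produces at least $R/(3r)$ disjoint subsets of $K\cap B(z,R)$. ∎

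From now on $K$ and $\Gamma$ belong to $h_0$. The complement of $\Omega$ is the union of $K$ and its mirror image, so (c) holds for $\nu$ as well.

**Lemma 2.** *There is a smooth function $\chi\ge0$, symmetric about $\mathbb R$ and vanishing on $\Omega\cup\mathbb R$, such that $|\Delta\chi|\le1$ and*

$$
\int_{B(0,R)}e^{-u-\chi}\,dm\le CR\qquad(R\ge1). \tag{6}
$$

*Proof.* Let $d(z)=\operatorname{dist}(z,\Omega\cup\mathbb R)$. Convolve $(d-1)_+$ with a fixed radial mollifier supported in $\mathbb D$, and multiply by a small absolute constant $c$. Since $d$ is $1$-Lipschitz, the resulting $\chi$ has the stated pointwise properties, and $\chi\ge c(d-2)$. By symmetry it suffices to prove (6) in $\mathbb H$.

On $K$ we have $d\ge\operatorname{dist}(\cdot,\Gamma)$. By Lemma 1(a), for $t\le R$ a $t$-separated subset of $\Gamma\cap B(0,2R)$ has at most $CR/t$ points. Hence the points of $B(0,R)$ within distance $t$ of $\Gamma$ have measure at most $CRt$. For $t>R$ this bound is trivial. Thus $K$ contributes at most $CR$ to (6), and so does the strip $0<y<3$.

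For the remaining part choose a smooth cutoff $0\le\vartheta\le1$, equal to $1$ on $B(0,R)\cap\{y\ge3\}$ and supported in $B(0,2R)\cap\{y\ge2\}$, with $\int|\Delta\vartheta|\,dm\le CR$. Testing (3) against $e^{-u}\vartheta$ gives

$$
4\int_\Omega e^{-u}\vartheta\,dm=\int e^{-u}|\nabla u|^2\vartheta\,dm-\int e^{-u}\Delta\vartheta\,dm .
$$

If $y\ge2$, then on $B(z,1)$ the function $u$ is a nonnegative harmonic function minus a Green potential of bounded density. Hence $|\nabla u(z)|\le C(1+u(z))$. By the coarea formula and Lemma 1(a) for $h_t$, the first integral on the right is at most $CR\int_0^\infty(1+t)e^{-t}dt$. The second is at most $CR$ in modulus. ∎

Until Section 5.1 the time of reconstruction is $0\notin X$, and $\rho=\rho_X(0)$.

**Lemma 3.** *There is a continuous function $p$, symmetric about $\mathbb R$, with $0\le\mathcal Lp\le\nu/4$ and $|p(z)-2\log(\rho+|z|)|\le C$.*

*Proof.* Let $\nu_0$ be the restriction of $\nu$ to $B(0,12\rho)$, normalized to mass $1$. By Lemma 1(c), $\nu_0\le\nu/4$. Put $p(z)=\int\log|z-\zeta|^2d\nu_0(\zeta)$. Only the lower bound for $|z|\le13\rho$ needs proof.

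Lemma 1(b), applied at a point of $K\cap B(0,\rho)$, gives $\nu(B(0,14\rho))\le C\nu(B(0,12\rho))$. Lemma 1(c) then gives $\nu_0(B(z,r))\le Cr/\rho$ for $r\le\rho$. Hence $\int\log^+(\rho/|z-\zeta|)\,d\nu_0\le C$. ∎

## 4 Reconstruction Formula

The series below combines a change of the time variable, as in [3], with interpolation by Blaschke products in a weighted Hardy space, as in [17]. The resolved region dictates the change of variable.

Let $D$ be the component of $\Omega\cup B(0,\rho)$ containing $0$. It is a component of $\{|y|<h(x)\}$ for the profile $h$ defined by $h^2+x^2=\max(h_0^2+x^2,\rho^2)$. So $D$ is a symmetric Jordan domain whose boundary satisfies the length bound of Lemma 1(a).

Let $\psi_D(w)=\sum_{k\ge1}a_kw^k$ map $\mathbb D$ conformally onto $D$, with $a_1>0$. Its coefficients are real. Write the points of $X\cap D$ as $t_j=\psi_D(w_j)$. Let $\mathcal B$ be the Blaschke product with zeros $w_j$. Let $O$ be the outer function with $|O|=e^{-|\psi_D|^2/2}$ on the unit circle, and put $W=O\sqrt{\psi_D'}$. We define $J(\psi_D)$ by the expression in (1).

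**Theorem 1.** *Let $X$ be finite and $0\notin X$. For $g\in\mathcal P_\varphi$ put*

$$
\tilde g(0)=-\sum_j\frac{\mathcal B(0)\,W(w_j)}{w_j\,\mathcal B'(w_j)\,W(0)}\;e^{t_j^2/2}\,g(t_j). \tag{7}
$$

*Then*

$$
|g(0)-\tilde g(0)|^2\le CJ(\psi_D)\|g\|_\varphi^2,\qquad J(\psi_D)\le C\,\frac{e^{-u(0)}}{\rho}. \tag{8}
$$

*Proof.* Let $g=Fe^{-x^2/2}$ and $G=(F\circ\psi_D)W$. As $\partial D$ is rectifiable, $\psi_D'\in H^1$ and $G\in H^2$. By (2) and Lemma 1(a),

$$
\|G\|_{H^2}^2=\frac1{2\pi}\int_{\partial D}|F|^2e^{-|z|^2}|dz|\le C\|F\|^2 .
$$

The residue theorem gives

$$
g(0)-\tilde g(0)=\frac{\mathcal B(0)}{W(0)}\cdot\frac1{2\pi i}\oint_{|w|=1}\frac{G(w)}{w\mathcal B(w)}\,dw .
$$

Since $|W(0)|^2=a_1e^{-I(\psi_D)}$, the first inequality follows.

Next apply Jensen's formula to $|z|^2-u$ on $D$. Because $u=0$ on $\partial D$,

$$
I(\psi_D)+u(0)=\sum_j\log w_j^{-2}+\int_D\log|\psi_D^{-1}|^{-2}\,d\nu . \tag{9}
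$$

The set $K$ meets $B(0,\rho)$ and is invariant under upward shifts. So it contains a point of modulus $\rho$, and this point is not in $D$. The Schwarz lemma and Koebe's theorem give $\rho\le a_1\le4\rho$. The growth estimate $|\psi_D(w)|\le a_1|w|/(1-|w|)^2$ then gives $|\psi_D^{-1}(\zeta)|\ge|\zeta|/(16\rho)$ on $B(0,\rho)$.

The measure $\nu|_D$ is carried by $B(0,\rho)$. By Lemma 1(c), the integral in (9) is at most

$$
2\log16+2\int_0^\rho\nu(B(0,r))\,\frac{dr}r\le2\log16+6 .
$$

Together with $a_1\ge\rho$, this proves the second inequality. ∎

## 5 Error Estimate from Below

We now construct a signal that vanishes on $X$ and is as large at $0$ as (8) allows. Its zeros come from replacing a measure by points with the same low moments. This technique is due to Yulmukhametov [19]; see also [10] and, for doubling measures in the plane, [12]. In general it loses a logarithmic term. Our measure vanishes on $\Omega$, but Lemma 1 is enough to avoid the loss.

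**Proposition 2.** *Let $\omega$ be a measure with $\frac12m|_K\le\omega\le2m|_K$. There are a locally finite multiset $Z\subset\mathbb C\setminus\{0\}$ and a locally integrable function $E$, continuous off $Z$, such that*

$$
\mathcal LE=\sum_{a\in Z}\delta_a-\omega,\qquad E\le C\ \text{ on }\mathbb C,\qquad E(0)\ge-C .
$$

*Proof. Step 1: a covering.* Parts (b) and (c) of Lemma 1 hold for $\omega$ with other absolute constants. Let $M$ be a number to be fixed below. For $z\in K$ let $r(z)$ be the least radius with $\omega(B(z,r(z)))=M$. The function $r$ is $1$-Lipschitz.

If $|z-z'|\le A(r(z)+r(z'))$, then $r(z)$ and $r(z')$ are comparable, with constants depending only on $A$. Indeed, suppose $r(z')\le r(z)$. Then (b) gives $\omega(B(z',r(z)))\le C_AM$, and (c) bounds $r(z')/r(z)$ from below.

Choose a maximal disjoint family of discs $B_i=B(z_i,r_i)$ with $z_i\in K$ and $r_i=r(z_i)$. For an absolute $A>1$ the discs $B_i^*=B(z_i,Ar_i)$ cover $K$. Join $i$ and $j$ when $B_i^*$ meets $B_j^*$. This graph is connected and infinite, because $K$ is connected and unbounded. Neighbours have comparable radii, so all degrees are bounded by an absolute number $d_0$ that does not depend on $M$. Fix $M=6d_0$.

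*Step 2: integer masses.* Partition $K$ into Borel sets $K_i$ with $K\cap B_i\subseteq K_i\subseteq B_i^*$. Then $M\le\omega(K_i)\le C$.

Orient the edges. We claim that one can send an amount in $[0,6)$ along each edge so that the mass at every vertex becomes a multiple of $6$. Working modulo $6$, any finite set of vertices can be corrected by sending each defect along a path to a vertex outside the set. The claim follows from the compactness of a product of circles $\mathbb R/6\mathbb Z$.

Each vertex sends less than $M$ in total, so it can send proportional parts of its own measure. We obtain $\omega=\sum\omega_i$, where $\omega_i\ge0$ is carried by $B(z_i,Cr_i)$ and has mass $6n_i\le C$, with $n_i$ a positive integer.

*Step 3: the points.* Let $\alpha_i$ be the mean of $\zeta$, and $\beta_i^2$ the mean of $(\zeta-\alpha_i)^2$, with respect to $\omega_i$. Take the points $\alpha_i\pm\beta_i$, each with multiplicity $3n_i$. If one of them, say $a$, satisfies $|a|<r_i$, replace it by the three points $a+2r_i\eta$ with $\eta^3=1$, each with multiplicity $n_i$.

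The resulting multiset $Z_i$ has the same complex moments of orders $0,1,2$ as $\omega_i$, and it avoids $B(0,r_i)$. Both $Z_i$ and $\omega_i$ are carried by $B(z_i,A'r_i)$ for an absolute $A'$. Put

$$
E_i(z)=\sum_{a\in Z_i}\log\frac{|z-a|^2}{r_i^2}-\int\log\frac{|z-\zeta|^2}{r_i^2}\,d\omega_i(\zeta).
$$

For $|z-z_i|\ge2A'r_i$, Taylor expansion gives $|E_i(z)|\le C(r_i/|z-z_i|)^3$. For $|z-z_i|<2A'r_i$, parts (c) and (b) give

$$
\int\log^+\frac{r_i}{|z-\zeta|}\,d\omega\le C\omega(B(z,r_i))\le C,
$$

so $E_i(z)\le C$. If $0$ lies in this range, then also $E_i(0)\ge-C$, since $Z_i$ avoids $B(0,r_i)$.

*Step 4: summation.* For fixed $X$ the radii are bounded above and below, and the $B_i$ are disjoint. So on each compact set a tail of $E=\sum E_i$ converges uniformly, and $E$ has the required Laplacian. It remains to prove

$$
\sum_i\Big(\frac{r_i}{r_i+|z-z_i|}\Big)^3\le C\qquad(z\in\mathbb C). \tag{10}
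$$

Replacing $z$ by a nearest point of $K$ at most doubles each $|z-z_i|$. We may therefore assume $z\in K$. By Step 1, only boundedly many $i$ satisfy $|z-z_i|<r(z)$.

Let $R=2^kr(z)$ with $k\ge0$, and consider the indices with $R\le|z-z_i|<2R$. They have $r_i\le3R$, so disjointness gives $\sum r_i^2\le25R^2$. Also, (c) and repeated use of (b) give an absolute $\kappa>0$ with

$$
c\,2^kM\le\omega(B(z,R))\le\omega(B(z_i,3R))\le C(R/r_i)^\kappa M .
$$

Hence $r_i\le C2^{-k/\kappa}R$. These indices contribute at most $C2^{-k/\kappa}$ to (10), and we sum over $k$. ∎

**Theorem 2.** *If $X$ is finite and $0\notin X$, then $\epsilon_X^2(0)\ge c\,e^{-u(0)}/\rho$.*

*Proof.* With $\chi$ and $p$ from Lemmas 2 and 3, put $v=|z|^2-u-\chi-p$. The measure $\mathcal Lv-\mu$ is symmetric and lies between $\nu/2$ and $5\nu/4$. Apply Proposition 2 to its restriction to $K$.

Then $\mathcal L[v(z)+E(z)+E(\bar z)]$ is a locally finite sum of unit point masses. By the Weierstrass product theorem and Weyl's lemma,

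$$
v(z)+E(z)+E(\bar z)=\log|F(z)|^2
$$

for an entire function $F$. It vanishes on $X$ and satisfies

$$
|F(z)|^2e^{-|z|^2}\le\frac{Ce^{-u(z)-\chi(z)}}{(\rho+|z|)^2},\qquad |F(0)|^2\ge\frac{c\,e^{-u(0)}}{\rho^2}.
$$

Using (6) with $R=2^k\rho$, $k\ge0$, we get $\|F\|^2\le C/\rho$. Thus $|F(0)|^2/\|F\|^2\ge c\,e^{-u(0)}/\rho$. ∎

### 5.1 Example: Coalescing Samples

As a check, consider the limiting case $\mu=N\delta_0$, in which the signal and its first $N-1$ derivatives are sampled at the origin. Here $\Omega=B(0,\sqrt N)$ and, for $x^2<N$,

$$
u(x)=x^2-N-N\log\frac{x^2}N,\qquad \epsilon^2(x)=e^{-x^2}\sum_{k\ge N}\frac{x^{2k}}{k!}.
$$

For fixed $x\ne0$ and $N\to\infty$ we have $\rho(x)\sim\sqrt N$ and $\epsilon^2(x)\sim(2\pi)^{-1/2}e^{-u(x)}/\rho(x)$. The depth supplies the square root in Stirling's formula.

## 6 Sampling Theorem

We say that $X$ *permits perfect reconstruction* if every $g\in\mathcal P_\varphi$ is determined by its values on $X$. Equivalently, the translates $\varphi(\cdot-t)$, $t\in X$, are complete in $L^2(\mathbb R)$.

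**Theorem 3 (Sampling Theorem).** *For the Gaussian prefilter of Section 2 there is an absolute constant $C$ with the following properties.*

*(i) For every $X\subseteq\mathbb R$ and $x\in\mathbb R$,*

$$
C^{-1}J_X(x)\le\epsilon_X^2(x)\le CJ_X(x).
$$

*(ii) For every finite $X\subset\mathbb R$ and $x\in\mathbb R$,*

$$
C^{-1}\frac{e^{-u_X(x)}}{\rho_X(x)}\le\epsilon_X^2(x)\le C\,\frac{e^{-u_X(x)}}{\rho_X(x)} .
$$

*For $x\notin X$, the series (7), centred at $x$, has error at most $C\epsilon_X(x)\|g\|_\varphi$.*

*(iii) Let $X\subseteq\mathbb R$ and $x\in\mathbb R\setminus X$. Then $X$ permits perfect reconstruction if and only if $J_X(x)=0$.*

*Proof.* For $x\in X$ all terms in (i) and (ii) vanish. So let $x=0\notin X$. Part (ii) follows from Theorems 1 and 2.

For (i), first let $X$ be finite. For $r<1$, the Taylor polynomials of $\psi_D(rw)$ of high degree are time warps. Letting the degree tend to infinity and then $r\to1$ gives $J_X(0)\le J(\psi_D)\le Ce^{-u(0)}/\rho$.

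Conversely, let $\psi$ be any time warp at $0$. By Lemma 3, the function $v=|z|^2-u-p$ satisfies

$$
\mathcal Lv\ge\mu,\qquad v(0)\ge-u(0)-2\log\rho-C,\qquad v(z)\le|z|^2-\log|z|-\log\rho+C.
$$

The mean of $\log|\psi|$ on the unit circle is at least $\log a_1$. Jensen's formula for $v\circ\psi$ therefore gives

$$
v(0)+\sum_{\substack{-1<w<1\\ \psi(w)\in X}}\log w^{-2}\le I(\psi)-\log a_1-\log\rho+C .
$$

Hence $J(\psi)\ge c\,e^{-u(0)}/\rho$. With (ii), this proves (i) for finite sets. For arbitrary $X$, both $\epsilon_X^2(0)$ and $J_X(0)$ are the infima of their values over finite subsets, and the constants do not depend on the subset.

For (iii), suppose $F\in\mathcal F\setminus\{0\}$ vanishes on $X$. Dividing by a power of $z$ yields such a function with $F(0)\neq0$. So perfect reconstruction is equivalent to $\epsilon_X(0)=0$, and (i) applies. ∎

### 6.1 Instances of the Sampling Theorem

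For an increasing function $\psi$ on $(-1,1)$ with $\psi(0)=0$, put $G_\psi(\psi(w))=\log w^{-2}$, and let $G_\psi=0$ off the range of $\psi$. Then

$$
\log J(\psi)=I(\psi)-\log a_1-\sum_{t\in X}G_\psi(t).
$$

Constants may now depend on fixed parameters.

**1) Regular sampling.** This case is known and serves as a benchmark. Put $s_j(\xi)=|\hat\varphi(\xi+2\pi j/\lambda)|^2$. From [6, Proposition 5],

$$
\epsilon_{\lambda\mathbb Z}^2(x)=\int_0^{2\pi/\lambda}\frac{4\sum_{j<k}s_js_k\sin^2(\pi(k-j)x/\lambda)}{\sum_js_j}\,d\xi .
$$

For $\lambda\le1$ the numerator is comparable to its term $(j,k)=(-1,0)$, which gives

$$
\epsilon_{\lambda\mathbb Z}^2(x)\asymp\lambda\,e^{-\pi^2/(2\lambda^2)}\sin^2(\pi x/\lambda). \tag{11}
$$

At rate $n=1/\lambda$ the exponent is thus $\pi^2n^2/2$.

**2) Poisson sampling.** For random sampling times, formula (1) yields the exact exponent of every moment of the error.

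**Corollary 1.** *Let $X$ be a Poisson process of rate $n$ on $\mathbb R$, and fix $q>0$. As $n\to\infty$,*

$$
\big(\mathbb E\,\epsilon_X(x)^q\big)^{2/q}=\exp\big(-(\kappa_q+o(1))\,n^2\big),\qquad
\kappa_q=\sum_{k=1,3,5,\dots}\frac4{(k+q)^2}.
$$

Here $\kappa_2=\pi^2/2-4$ and $\kappa_1=\pi^2/6$. To match the time averages of (11) at high rates, Poisson sampling thus needs $\pi/\sqrt{\pi^2-8}$ times the regular rate for the mean square error, and $\sqrt3$ times that rate for the mean error.

*Proof.* Let $x=0$ and

$$
\psi_*(w)=\int_{-1}^1\frac{w\,|b|^q}{1-bw}\,db=\sum_{k\text{ odd}}\frac{2w^k}{k+q}.
$$

This function maps $(-1,1)$ increasingly onto $\mathbb R$, and $I(\psi_*)=\kappa_q$. For a time warp $\psi$, the Laplace functional of the Poisson process gives

$$
\mathbb E\prod_{\substack{-1<w<1\\ \psi(w)\in X}}|w|^q
=\exp\Big(-n\int_{-1}^1(1-|w|^q)\psi'\,dw\Big)
=\exp\Big(-2qn\sum_{k\text{ odd}}\frac{a_k}{k+q}\Big). \tag{12}
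$$

Inserting the Taylor polynomials of $n\psi_*$ into Theorem 3(i), we obtain $(\mathbb E\,\epsilon_X(0)^q)^{2/q}\le Cn^{-1}e^{-\kappa_qn^2}$.

For the lower bound, let $\mu_N$ be the measure on $\mathbb R$ with density $N|\psi_*^{-1}(t/N)|^q$, where $N>0$. Put $L=\int G_{\psi_*}d\mu_1$. Both $L$ and $\int G_{\psi_*}^2d\mu_1$ are finite, since $\psi_*'(w)\le2/(1-w^2)$. We claim that every time warp at $0$ satisfies

$$
\int G_\psi\,d\mu_N-I(\psi)\le N^2(L-\kappa_q). \tag{13}
$$

By scaling it suffices to take $N=1$. Let $\alpha=\sum c_j\delta_{b_j}$ be a finite sum with $c_j>0$ and $0<|b_j|<1$. Define $\psi_\alpha$ by (4) with $c_0=0$, and let $\mu_\alpha$ be the image of $\psi_\alpha'\,d\alpha$ under $\psi_\alpha$. On the open upper unit semicircle, $\operatorname{Im}\psi_\alpha$ is positive and, by (5), $\operatorname{Re}\psi_\alpha$ is strictly monotone. So $\psi_\alpha$ maps $\mathbb D$ conformally onto the domain $D_\alpha$ between a graph and its mirror image.

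On $D_\alpha$ define $S(\psi_\alpha(w))=\psi_\alpha(1/w)$ and $u_\alpha=|z|^2-2\operatorname{Re}\int S\,dz$. The residues of $S$ are the masses of $\mu_\alpha$, so $u_\alpha$ is single-valued. Its gradient vanishes on $\partial D_\alpha$. Choose the constant of integration so that $u_\alpha=0$ there, and extend $u_\alpha$ by zero. For $\operatorname{Im}w>0$,

$$
\partial_yu_\alpha(\psi_\alpha(w))=2\operatorname{Im}w\sum_jc_j\big(|1-b_jw|^{-2}-|w-b_j|^{-2}\big)<0,
$$

so $u_\alpha\ge0$. Thus $v=|z|^2-u_\alpha$ satisfies $v\le|z|^2$ and $\mathcal Lv=\mu_\alpha+m|_{\mathbb C\setminus D_\alpha}$. Jensen's formula gives $v(0)+\int G_\psi\,d\mu_\alpha\le I(\psi)$, with equality for $\psi_\alpha$. Consequently

$$
\int G_\psi(\psi_\alpha)\,\psi_\alpha'\,d\alpha-I(\psi)\le
\iint\frac{\log b^{-2}}{(1-bb')^2}\,d\alpha(b)\,d\alpha(b')-\iint\frac{d\alpha(b)\,d\alpha(b')}{1-bb'} .
$$

Let $\alpha$ tend weakly to $|b|^qdb$ within $\delta\le|b|\le1-\delta$, and then let $\delta\to0$. Fatou's lemma on the left and monotone convergence in each term on the right prove (13).

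Now fix $\theta\in(0,1)$ and put $N=n/\theta^2$. Let $\mathcal A$ be the event that each interval $T$ with endpoint $0$ contains at most $\theta\mu_N(T)$ points of $X$. On $\mathcal A$ we have $\sum_XG_\psi\le\theta\int G_\psi\,d\mu_N$ for every time warp at $0$, because the superlevel sets of $G_\psi$ are intervals around $0$. Also $a_1^{-1}\ge c_\theta e^{-(1-\theta)I(\psi)}$. By Theorem 3(i) and (13),

$$
\epsilon_X^2(0)\ge c_\theta\exp\big(-\theta N^2(L-\kappa_q)\big)\quad\text{on }\mathcal A. \tag{14}
$$

Let $\mathbb P$ be the law of $X$, and $\mathbb Q$ the law of the Poisson process with intensity $\theta^2\mu_N$. Under $\mathbb Q$, after a change of time, $\mathcal A$ says that two independent unit-rate counting processes stay below a line of slope $1/\theta$ through the origin. Its probability does not depend on $n$. It is positive by the strong law of large numbers, since any initial interval is empty with positive probability.

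With $Y=\sum_XG_{N\psi_*}$, the computation in (12) gives

$$
d\mathbb Q/d\mathbb P=\exp(qnN\kappa_q-qY/2).
$$

Under $\mathbb Q$, the variable $Y$ has mean $nNL$ and variance $O(n^2)$. Chebyshev's inequality yields

$$
\mathbb P(\mathcal A)\ge\exp\big(-qnN\kappa_q+qnNL/2-o(n^2)\big).
$$

Combining this with (14) and letting $\theta\to1$ gives $\liminf n^{-2}\log\mathbb E\,\epsilon_X(0)^q\ge-q\kappa_q/2$. ∎

**3) Perfect reconstruction.** Regular sampling never gives perfect reconstruction in $\mathcal P_\varphi$, but a rate that grows with time can. The critical number of samples up to time $r$ is $r^2/(2\pi)$ to first order, cf. [1]. We determine the next term. Let $N_+(r)$ and $N_-(r)$ count the points of $X$ in $(0,r]$ and $[-r,0)$, and put

$$
n_\gamma(r)=\frac{r^2}{2\pi}\Big(1+\frac\gamma{\log^2r}\Big).
$$

**Corollary 2.** *Let $X\subset\mathbb R$ be locally finite.*

*(a) If, for some $\gamma<\pi^2/32$, both $N_+(r)$ and $N_-(r)$ are at most $n_\gamma(r)$ for all large $r$, then $X$ does not permit perfect reconstruction.*

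*(b) If, for some $\gamma>\pi^2/32$, we have $N_+(r)\ge n_\gamma(r)$ for all large $r$, then $X$ permits perfect reconstruction.*

For the points $\sqrt{2\pi k}\,(1-c/\log^2k)$, $k\ge2$, we have $N_+(r)=n_{c/2+o(1)}(r)$. The transition therefore occurs at $c=\pi^2/16$. The corollary does not decide the critical value itself.

*Proof.* The substitution $w=\tanh(\tau/2)$ maps the strip $|\operatorname{Im}\tau|<\pi/2$ onto $\mathbb D$. For $\psi\in H^2$ with real coefficients and $\psi(0)=0$, write $\psi(w)=\sqrt2\sinh(\tau/2)f(\tau)$, so that $f=(\psi/w)\sqrt{dw/d\tau}$. The Paley–Wiener description of the Hardy space of a strip gives

$$
\pi I(\psi)=\int|\hat f(\xi)|^2\cosh\pi\xi\,d\xi\ \ge\ \int f^2\,d\tau+\frac{\pi^2}2\int f'^2\,d\tau. \tag{15}
$$

Every real $f$ for which the middle integral is finite arises in this way. Note that $dw/w=d\tau/\sinh\tau$, $\psi^2/\sinh\tau=wf^2$ and $f(0)=a_1/\sqrt2$.

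(a) We may assume $\gamma>0$. Moving finitely many points of $X$ does not affect perfect reconstruction, since a function in $\mathcal F$ vanishing at $t$ can be multiplied by $(z-t')/(z-t)$. Increase $\gamma$ slightly and choose $\theta\in(0,1)$ with $\beta=4\gamma/\theta^2<\pi^2/8$.

Let $\tau_0$ be large and $R_0=e^{\theta\tau_0/2}$. After moving the points in $[-R_0,R_0]$ far away, we may assume that $X$ avoids this interval and that $N_\pm\le n_\gamma$ beyond $R_0$. For a time warp at $0$,

$$
\sum_XG_\psi=\int_{\mathbb R}\frac{2N_\pm(|\psi|)}{|\sinh\tau|}\,d\tau,
$$

where the sign is that of $\tau$. Put $\tau^*=\max(|\tau|,\tau_0)$. Where $|\psi|\le e^{\theta\tau^*/2}$, the integrand vanishes for $|\tau|\le\tau_0$ and is at most $Ce^{-(1-\theta)|\tau|}$ otherwise. Elsewhere $\gamma/\log^2|\psi|\le\beta/\tau^{*2}$. Hence

$$
\pi\sum_XG_\psi\le C+\int|w|f^2\,d\tau+\beta\int\frac{f^2}{\tau^{*2}}\,d\tau .
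$$

By Hardy's inequality for $f-f(0)$, the last integral is at most $4(1+\delta)\int f'^2+C_\delta f(0)^2/\tau_0$. Choose $\delta>0$ with $4\beta(1+\delta)<\pi^2/2$. Then (15) gives

$$
\pi\Big(I(\psi)-\sum_XG_\psi\Big)\ge c\int f'^2+\int(1-|w|)f^2-\frac{C}{\tau_0}f(0)^2-C .
$$

The first two terms on the right are together at least $c'f(0)^2$, and none of these constants depends on $\tau_0$. For large $\tau_0$ it follows that $J(\psi)\ge c\,a_1^{-1}e^{ca_1^2}$, which is bounded away from zero. Theorem 3(iii) applies.

(b) Suppose some $F\in\mathcal F\setminus\{0\}$ vanishes on the positive part of $X$. We may assume $F(0)\ne0$. Let $\psi\in H^2$ correspond to a positive $f$. By the intermediate value theorem, $F\circ\psi$ has at least $N_+(\psi(w))$ zeros in $(0,w]$. Jensen's formula and $|F|^2\le\|F\|^2e^{|z|^2}$ give

$$
\int_0^\infty\frac{2N_+(\psi)}{\sinh\tau}\,d\tau-I(\psi)\le\log\frac{\|F\|^2}{|F(0)|^2}. \tag{16}
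$$

The constant $4$ in Hardy's inequality is sharp, and $\gamma>\pi^2/32$. So there is a nonnegative $f_0\in C_c^\infty(1,\infty)$ with

$$
\frac{\pi^2}2\int f_0'^2\,ds<4\gamma\int\frac{f_0^2}{s^2}\,ds .
$$

Let $f$ be the convolution of $Af_0(\tau/A)$ with the standard Gaussian density, and let $A\to\infty$. The identity in (15) gives

$$
\pi I(\psi)=\int f^2+\frac{\pi^2}2A\int f_0'^2+o(A).
$$

For all $t\ge0$ we have $2\pi N_+(t)\ge t^2(1+\gamma/\log^2(2+t))-C$. Uniformly for $\tau\ge A/2$ we have $\log(2+\psi)\le(\frac12+o(1))\tau$, and $1-w$ is exponentially small in $A$. The integral of $f^2$ over $\tau<A/2$ is also exponentially small. Therefore

$$
\pi\int_0^\infty\frac{2N_+(\psi)}{\sinh\tau}\,d\tau\ge\int f^2+4\gamma A\int\frac{f_0^2}{s^2}\,ds-o(A).
$$

The left side of (16) tends to infinity, a contradiction. ∎
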